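# The Price of a Faithful Concave Relaxation: Curvature, Depth and Submodular Maximization via Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a concave relaxation *faithful* if one rounding rule, chosen without knowledge of the objective, reproduces the relaxed value at every fractional point up to a factor $1-\epsilon$. The concave extension of a deep submodular function (DSF) is faithful when the weights are balanced and the rank is large. We determine the cost of faithfulness without these assumptions, on $n$ elements and with $\epsilon=1/(2\ln n)$.

For monotone submodular functions of fixed curvature $c\in(0,1)$, the best approximation ratio of a faithful relaxation solvable with polynomially many value queries is

$$\exp\Big(-(1+o(1))\sqrt{2\ln\tfrac1{1-c}\,\ln n}\Big).$$

Gradient ascent attains this ratio over every matroid, and the matching bound holds for a cardinality constraint.

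For explicit DSFs of depth $K\le\ln n$, with any fixed non-Bernstein activation whose slopes are bounded away from $0$ and $\infty$, the best polynomial-time ratio is $\exp(-\Theta(\sqrt{K\ln n}))$ unless NP = RP. Both impossibility results also hold for truthful-in-expectation mechanisms for combinatorial public projects.

## 1 Introduction

A DSF [2] is computed by a network with nonnegative weights and concave activations. On fractional inputs, the network computes a concave function $F$. Bai, Noble and Bilmes [1] maximize $F$ over a matroid polytope by supergradient ascent and then apply pipage rounding. When the first-layer weights are balanced and the rank is large, the rounded value is close to $F(x)$ at every point of the base polytope. In that regime the discrete problem is, in effect, a concave one.

We ask how far this extends. Suppose the weights are arbitrary, but we may redesign both the concave function and the rounding. How much of the optimum survives if the two must agree? Agreement means that the algorithm finds a nearly global optimum within a fixed family of random solutions. This is the property on which VCG-based mechanisms rest [4, 5, 6].

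The guarantee of [1] depends on neither curvature nor depth. We show that both govern the answer once the balance assumption is removed.

1. Every function of curvature $c<1$ has a faithful concave relaxation over every matroid. For fixed $c$ its ratio is $n^{-o(1)}$ (Theorem 1).
2. For fixed $c$ this ratio is optimal in the value oracle model, including the constant in the exponent (Theorem 2). Without faithfulness the optimal ratio is $1-c/e$ [3].
3. For explicit DSFs with the activations described in the abstract, the logarithm of the loss grows as the square root of the depth, unless NP = RP (Theorem 3).

**Related work.** Concave relaxations within a constant factor of the rounded value are known for coverage-type objectives [13, 14]. Relaxations that are faithful with $\epsilon=0$ are the *convex rounding schemes* of Dughmi, Roughgarden and Yan [4]. Dughmi [5] gave one with ratio $1-1/e$ for matroid rank sums under a cardinality constraint. For general submodular functions under that constraint, ratio $\Omega(n^{-1/2})$ is achievable truthfully [9].

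Dughmi and Vondrák [7] proved polynomial hardness for truthful mechanisms in the value oracle model, using saturating functions. Dobzinski and Vondrák [8] obtained computational hardness for auctions with specially encoded valuations, and asked for impossibility results in specific bidding languages. We know of no earlier subpolynomial loss, and no superconstant lower bound, for public projects of bounded curvature.

Our lower bounds take from [7] the idea of amplifying a mechanism's guarantee through nested random sets. The two-block function in Section B and its flattening near the diagonal follow [7, 12]. Averaging over a random sampling rate appears, for another purpose, in [11].

## 2 Background and Problem Setup

Let $|V|=n\ge3$ and $L=\ln n$. Objectives are normalized, monotone and submodular, and $\mathcal L_f$ is the multilinear extension. Matroids are loopless, $\mathcal P$ is the independent set polytope, and $\mathrm{OPT}(f)$ is the best value of an independent set.

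For $\kappa\ge0$ put $\rho=e^{-\kappa}$. The class $\mathcal F_\kappa$ consists of the functions with $f(v\mid V\setminus v)\ge\rho f(v)$ for all $v$. These are the functions of curvature at most $c=1-\rho$.

An *activation* is a concave nondecreasing $\phi$ with $\phi(0)=0$. In a network from $\mathrm{DSF}^K_\phi$, each unit applies $\phi$ to a nonnegative rational combination of input bits and earlier units. The output is such a combination, and each path contains at most $K$ units.

Call $\phi$ *leaky* if $0<\phi'(\infty)\le\phi'(0)<\infty$. Replacing a leaky $\phi$ by its tangent at zero turns the network into a modular function $w$. By induction on depth, every marginal gain of $v$ lies between $(\phi'(\infty)/\phi'(0))^Kw_v$ and $w_v$. Hence

$$\mathrm{DSF}_\phi^K\subseteq\mathcal F_\kappa\quad\text{for }\kappa=K\ln\big(\phi'(0)/\phi'(\infty)\big).\tag{1}$$

An activation is *Bernstein* if $\phi(s)=bs+\int(1-e^{-ts})\,d\mu(t)$ with $b\ge0$ and $\mu\ge0$. The activations $s+\min(s,1)$ and $s+\tanh s$ are leaky and not Bernstein.

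**Definition 1.** An *$\epsilon$-faithful concave relaxation* for a class consists of a convex set $\mathcal X$, a random independent set $\mathrm{Round}(x)$ for each $x\in\mathcal X$, and a concave function $\Phi_f$ for each $f$ in the class, such that

$$(1-\epsilon)\Phi_f(x)\le \mathbb E f(\mathrm{Round}(x))\le\Phi_f(x).$$

Neither $\mathcal X$ nor $\mathrm{Round}$ may depend on $f$. *Solving* the relaxation means finding $\hat x$ with $\mathbb E\Phi_f(\hat x)\ge(1-\epsilon)\sup\Phi_f$ and returning $\mathrm{Round}(\hat x)$.

An algorithm $\mathcal A$ has *ratio* $\alpha$ if $\mathbb Ef(\mathcal A(f))\ge\alpha\,\mathrm{OPT}(f)$ throughout the class. Our lower bounds apply to the following larger family of algorithms.

**Definition 2** (cf. [6]). An algorithm $\mathcal A$ is *$\epsilon$-truthful* if there are prices $0\le\pi(f)\le\mathbb Ef(\mathcal A(f))$ such that, for all $f,f'$ in the class,

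$$\mathbb Ef(\mathcal A(f))-\pi(f)\ge(1-\epsilon)\big[\mathbb Ef(\mathcal A(f'))-\pi(f')\big].$$

Solving an $\epsilon$-faithful relaxation is $2\epsilon$-truthful with zero prices, since

$$\mathbb Ef(\mathcal A(f))\ge(1-\epsilon)^2\sup\Phi_f\ge(1-\epsilon)^2\,\mathbb Ef(\mathcal A(f')).$$

Definition 2 also covers the one-agent case of any individually rational, truthful-in-expectation mechanism with nonnegative payments that selects at most $k$ public projects.

## 3 A Faithful Relaxation and Its Optimality

Our rounding samples elements at rates that share one heavy-tailed random scale. We may assume $\kappa\ge1/L$. Let $\eta=\min\{1,(\kappa/L)^{1/4}\}$. For $x\in[1/n,1]$ and $\tau\ge0$ define

$$\ell(x)=\sqrt{(1+40\kappa/\eta)^2+2(1+\eta)\kappa\ln(nx)},$$

$$y(x,\tau)=\frac\eta8\,x\,e^{\tau-\ell(x)}\min\{1,\rho e^{\kappa\tau/\ell(x)}\},\qquad p(x,\tau)=\frac{xy}{x+y}.\tag{2}$$

We apply $p$ to vectors coordinatewise. For $x\in\mathcal P$ put $\bar x=\frac1n\mathbf 1+(1-\frac1n)x$ and

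$$\Phi_f(x)=\int_0^\infty e^{-\tau}\,\mathcal L_f\big(\tfrac\epsilon2\,p(\bar x,\tau)\big)\,d\tau.\tag{3}$$

**Theorem 1.** For every matroid and $0<\epsilon\le1/2$, the functions (3) give an $\epsilon$-faithful concave relaxation for $\mathcal F_\kappa$. Algorithm 1 solves it with $\mathrm{poly}(n,1/\epsilon,e^\kappa)$ value queries, independence queries and real operations. Its ratio is at least

$$\epsilon\exp\Big(-\sqrt{2\kappa L}-O\big(\kappa^{3/4}L^{1/4}+\kappa+\ln L\big)\Big).$$

**Theorem 2.** Fix $\kappa>0$ and let $k=\lceil\exp(L^{3/4})\rceil$. Under the constraint $|S|\le k$, every $(1/L)$-truthful algorithm for $\mathcal F_\kappa$ that makes polynomially many value queries has ratio at most $\exp\big(-(1-o(1))\sqrt{2\kappa L}\big)$.

For fixed $\kappa$, the two theorems match whenever $\epsilon\le1/(2L)$ and $\ln(1/\epsilon)=o(\sqrt L)$. For cardinality constraints, Section D reaches the same exponent with an exactly faithful relaxation.

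**Theorem 3.** Fix a leaky activation $\phi$ that is not Bernstein. There are constants $\gamma,\Gamma>0$ such that the following hold for every polynomial-time computable depth $1\le K(n)\le L$.

(a) Over every matroid, Algorithm 1 with $\epsilon=1/(2L)$ is $(1/L)$-truthful on $\mathrm{DSF}_\phi^K$. It has ratio at least $e^{-\Gamma\sqrt{KL}}$, and uses polynomially many operations and evaluations of $\phi$.

(b) Unless NP = RP, no randomized polynomial-time $(1/L)$-truthful algorithm for explicitly given networks in $\mathrm{DSF}_\phi^K$, under the constraint $|S|\le\lfloor\sqrt n\rfloor$, has ratio at least $e^{-\gamma\sqrt{KL}}$ for all large $n$.

## A Proof of Theorem 1

We use the following consequence of monotone contention resolution.

**Lemma 1** (adopted from [10]). Let $p\in\epsilon\mathcal P$, and let $R$ contain each $v$ independently with probability $p_v$. A randomized procedure that does not depend on $f$ and runs in time $\mathrm{poly}(n,1/\epsilon)$ finds an independent $I\subseteq R$ with $\mathbb Ef(I)\ge(1-\epsilon)\mathcal L_f(p)$ for every normalized monotone submodular $f$.

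The main step is concavity. The multilinear extension can be strongly convex in some direction only at scales where marginal gains are falling quickly. Curvature limits their total fall, so averaging over many scales leaves little convexity. The concavity of $p$ in $x$ cancels what remains.

**Lemma 2.** Let $\mathcal Q\subseteq[0,1]^V$ be convex and down-closed. Let $G$ be a polynomial such that, on $\mathcal Q$, all second partial derivatives are nonpositive and $\rho w_v\le\partial_vG\le w_v$ for some constants $w_v\ge0$. Then $\Phi(x)=\int_0^\infty e^{-\tau}G(p(x,\tau))\,d\tau$ is concave on $\mathcal Q\cap[1/n,1]^V$.

*Proof.* First consider one coordinate. Primes denote derivatives in $x$, and dots denote derivatives in $\tau$. Put $a=\kappa/\ell\le\eta/40$, so that $x\ell'=(1+\eta)a$.

Define $\chi$ by $xy'/y=1-\chi$. Then

$$\chi=(1+\eta)\big(\kappa\ell^{-1}+\kappa^2\tau\ell^{-3}\mathbf 1_{\tau<\ell}\big).$$

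On either branch, $(1+\eta)a\le\chi\le4a$ and $|x\chi'|\le3\chi\,x\ell'/\ell\le6a\chi$. Therefore

$$x^2y''=-y(\chi-\chi^2+x\chi')\le-(1+\eta)(1-\eta/4)\,ay.$$

Let $\sigma=y/(x+y)$, so that $p=(1-\sigma)y$. Direct differentiation gives $0\le xp'\le p$ and $\dot p\ge(1-\sigma)p$. Since $xy/(x+y)$ is jointly concave, $p''\le(1-\sigma)^2y''$. For $\tau<\ell$ we have $\sigma\le\eta/8$, and $(1+\eta)(1-\eta/4)^2\ge1$. These facts yield

$$x^2\,(p')^2/\dot p\le y,\qquad x^2p''\le-ay\,\mathbf 1_{\tau<\ell}.\tag{4}$$

Now fix a point $x^0$. For each $v$ and $\tau$, replace the minimum in (2) by the branch that is active at $x^0_v$. Since $G$ is nondecreasing, this gives a $C^2$ function $\tilde\Phi\ge\Phi$ with equality at $x^0$. We show that its Hessian at $x^0$ is negative semidefinite.

Let $m_v(\tau)=\partial_vG(p(x^0,\tau))$, so that $-\dot m_v=\sum_w|G_{vw}|\dot p_w$. For a direction $\xi$, put $t_v=\xi_vp_v'/\dot p_v$. Using $2|t_vt_w|\le t_v^2+t_w^2$,

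$$\sum_{v,w}G_{vw}\,\xi_vp'_v\,\xi_wp'_w\le\sum_{v,w}|G_{vw}|\,\dot p_v\dot p_w\,t_v^2=\sum_v\xi_v^2\frac{(p_v')^2}{\dot p_v}(-\dot m_v).$$

The remaining Hessian term is $\sum_v\xi_v^2m_vp_v''$.

For a fixed $v$, the product $e^{-\tau}y$ is a constant multiple of $\omega(\tau)=\min\{1,\rho e^{a\tau}\}$, and $\dot\omega=a\omega\mathbf 1_{\tau<\ell}$. By (4), the total coefficient of $\xi_v^2$ is at most a positive multiple of

$$\int_0^\infty(-\omega\dot m_v-\dot\omega m_v)\,d\tau=\rho\,m_v(0)-m_v(\infty)\le0.$$

Finally, restrict $\Phi$ to a segment with parameter $t$ and subtract $\delta t^2$, where $\delta>0$. If the result fell below its chord, their difference would have an interior minimum. The corresponding smooth majorant would have a minimum at the same point, with second derivative at most $-2\delta$. This is impossible. Letting $\delta\to0$ proves concavity. ∎

*Proof of Theorem 1.* Lemma 2 applies to $G(p)=\mathcal L_f(\frac\epsilon2p)$, so $\Phi_f$ is concave. Since $p(\bar x,\tau)\le\bar x\in2\mathcal P$, the sampling vector $\frac\epsilon2p$ lies in $\epsilon\mathcal P$. To round, draw $\tau\sim\mathrm{Exp}(1)$, sample $R$, and apply Lemma 1. That lemma and monotonicity give the two inequalities of Definition 1.

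Let $O$ be optimal. For $\tau\ge\ell(1)$ we have $p(1,\tau)\ge\eta/9$. Submodularity gives $\mathcal L_f(t\mathbf 1_O)\ge tf(O)$, so

$$\Phi_f(\mathbf 1_O)\ge\frac{\epsilon\eta}{18}\,e^{-\ell(1)}\,\mathrm{OPT}(f),\qquad \ell(1)\le1+\frac{40\kappa}\eta+\Big(1+\frac\eta2\Big)\sqrt{2\kappa L}.$$

Substituting $\eta$ gives the stated ratio.

The gradient estimate in Algorithm 1 is unbiased. Its norm is at most $\epsilon\sqrt n\,\mathrm{OPT}(f)$, because $0\le p'\le1$. The diameter of $\mathcal P$ is at most $\sqrt n$. After $N$ steps of projected stochastic gradient ascent, the average iterate therefore has expected error at most $\epsilon n\,\mathrm{OPT}(f)/\sqrt N$ [15]. Thus $N=O(n^2e^{2\ell(1)}/(\epsilon\eta)^2)$ steps suffice. Projection onto $\mathcal P$ takes polynomial time. ∎

## B Proof of Theorem 2

Both lower bounds track the best bargain that an algorithm offers. For any set function $g$, let

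$$U(g)=\sup_{f'}\big[\mathbb Eg(\mathcal A(f'))-\pi(f')\big].$$

The functional $U$ is monotone in $g$. If $\mathcal A$ is $\epsilon$-truthful with ratio $\alpha$, then:

- **(U1)** $U(g)\le\max_{|S|\le k}g(S)$, and $U(tg)/t$ is nondecreasing in $t>0$.
- **(U2)** $\mathbb Ef(\mathcal A(f))-\pi(f)\ge(1-\epsilon)U(f)$ for $f$ in the class.
- **(U3)** $U(tf)\ge t\alpha\,\mathrm{OPT}(f)$ for $f$ in the class and $t>0$.

The first holds because prices are nonnegative. For the third, use reports $f'=\delta f$ with $\delta\to0$, whose prices tend to zero. We write $A_\delta$ for a random set that contains each element independently with probability $\delta$.

We will use valuations whose slope falls from $1$ to $\rho$ near a threshold. Passing to a larger random set lets us lower the threshold. Once it has crossed the whole range of relevant sizes, the algorithm must supply $1/\rho$ times as many elements to offer the same value.

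Let $\Psi(x,y)=1-(1-x)_+(1-y)_+$ and $g(t)=\Psi(t/2,t/2)$. Let $Z$ have density $\nu(z)=\frac a2e^{-a|z|}$. Writing $R'=Re^Z$, define

$$\Psi_R(x,y)=\mathbb E\,[R'\Psi(x/R',y/R')],\qquad P_R(s)=\Psi_R(s/2,s/2).$$

The function $P_R$ is nondecreasing and 1-Lipschitz, and $P_{tR}(ts)=tP_R(s)$. The quotient $P_1(s)/s$ tends to $1$ at zero and to $0$ at infinity.

**Lemma 3.** Let $0<u<1/4$, $h=u^2(1-2u)/4$ and $r_\pm=e^h(1\pm u)/2$. If $a>0$ is small enough in terms of $u$, then for all $R>0$ and $x,y\ge0$,

$$\Psi_R(x,y)\ge P_{r_+R}(x)+P_{r_-R}(y).$$

*Proof.* Take $R=1$ and $(x,y)=(\theta_+s,\theta_-s)$, where $\theta_\pm=(1\pm w)/2$ and $s>0$. The difference between the two sides is

$$s\int_0^\infty\frac{D_w(t)}{t^2}\,\nu(\ln s-\ln t)\,dt,\qquad D_w(t)=\Psi(\theta_+t,\theta_-t)-\sum_\pm r_\pm\, g(\theta_\pm t/r_\pm).$$

We have $|D_w(t)|=O(\min\{t^2,1\})$ uniformly in $w$. Also, $\nu(\ln s-\ln t)/\nu(\ln s)$ lies between $e^{-a|\ln t|}$ and $e^{a|\ln t|}$. By dominated convergence as $a\to0$, it suffices to bound $\int D_wt^{-2}dt$ below by a positive number independent of $w$.

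The difference $\Psi(\theta_+t,\theta_-t)-g(t)$ is nonnegative, and it equals $w^2t^2/4$ for $t\le2/(1+|w|)$. Frullani's integral, applied to $g(t)/t$, gives

$$\int_0^\infty\Big(\sum_\pm r_\pm g(\theta_\pm t/r_\pm)-g(t)\Big)\frac{dt}{t^2}=\sum_\pm\theta_\pm\ln\frac{r_\pm}{\theta_\pm}=h-\mathrm{KL}(w\|u).$$

Here KL is the divergence between random signs with the given means. By Pinsker's inequality,

$$\int_0^\infty \frac{D_w(t)}{t^2}\,dt\ge\frac{w^2}{2(1+|w|)}+\frac{(w-u)^2}2-h\ge\frac{u^2}{4(1+2u)}-h>0.$$

For the middle inequality, treat $|w|\le2u$ and $|w|>2u$ separately. ∎

To hide the two blocks, observe that

$$R'\Psi(x/R',y/R')=R'-(m_+^2-d^2)_+/R',\qquad m=R'-\tfrac{x+y}2,\quad d=\tfrac{|x-y|}2.$$

Define $\hat\Psi_R$ by replacing $d$ with $\hat d=(d-\max\{R',k\}^{2/3})_+$ inside the expectation.

**Lemma 4.**

(i) For disjoint $C_+,C_-$, the function $\hat\Psi_R(|S\cap C_+|,|S\cap C_-|)$ is normalized and submodular, with marginal gains in $[0,1]$.

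(ii) If $|x-y|\le\max\{x+y,k\}^{2/3}$, then $\hat\Psi_R(x,y)=P_R(x+y)$.

(iii) If $x+y\le k$, then $\hat\Psi_R(x,y)\ge\Psi_R(x,y)-2k^{2/3}$.

*Proof.* Fix $R'$. The region $m>\hat d$ is down-closed. Inside it, the $x$-derivative is $(m+\mathrm{sgn}(x-y)\hat d)/R'$, which lies in $[0,1]$ and is nonincreasing in both variables. Outside it the function is constant. The same holds for the $y$-derivative, which proves (i).

If $x+y\ge2R'$, the value is $R'$ with or without the modification. Otherwise the hypothesis of (ii) forces $\hat d=0$. For (iii), the loss is then at most $(x+y)\max\{R',k\}^{2/3}/R'\le2k^{2/3}$. ∎

Fix a small $\zeta>0$, and set

$$\beta(\delta)=\tfrac1k\,\mathbb E\,U\big((1-\zeta)\,|\cdot\cap A_\delta|\big),\qquad e^{\kappa'}=\frac{(1-\zeta)(1-3\zeta)}{\rho+\zeta}>1.$$

**Lemma 5.** There is a constant $C=C(\zeta,\kappa)$ such that the following holds for large $n$. Suppose $\beta(\delta)\ge e^{-b}$, where $0\le b\le2\sqrt{\kappa L}$. Then there is $q\ge1$ with $\ln q\le b/(1-\zeta)+C$ such that either $q\delta>1$ or $\beta(q\delta)\ge e^{-b+\kappa'}$.

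*Proof.* Choose a constant $T$ with $P_1(s)\ge(1-\zeta)s$ for $s\le1/T$ and $P_1(s)\le\zeta s$ for $s\ge T$. Take a small rational $u$, and take $a$ from Lemma 3. For a string $\xi$ of signs put $r_\xi=\prod_ir_{\xi_i}$.

Let $J$ range over the multiples of a constant $J_0$ for which the set $\Xi$ of length-$J$ strings with mean $u/2$ is nonempty. Set $q=2^J/|\Xi|$ and $r^*=\sum_{\xi\in\Xi}r_\xi$. Stirling's formula gives

$$\ln q=J\,\mathrm{KL}(\tfrac u2\|0)+O(\ln J),\qquad\ln r^*=J\big(h-\mathrm{KL}(\tfrac u2\|u)\big)-O(\ln J).$$

Both coefficients of $J$ equal $u^2/8+O(u^3)$. Hence $r^*\ge q^{1-\zeta}$ when $u$ is small and $J$ exceeds a constant. Take the least such $J$ with $q^{1-\zeta}\ge T^2e^b/\zeta$. Increasing $J$ by $J_0$ multiplies $q$ by at most $2^{J_0}$. So $\ln q\le b/(1-\zeta)+C$ and $J=O(\sqrt L)$. Assume $q\delta\le1$.

Let $A'=A_{q\delta}$, and give each of its elements $J$ independent fair signs. Let $C_\xi$ consist of the elements whose signs begin with $\xi$. Put $R_0=kT/r^*$ and

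$$F_j(S)=\rho|S\cap A'|+(1-\rho)\sum_{|\xi|=j}P_{r_\xi R_0}(|S\cap C_\xi|).$$

For $j<J$, obtain $\hat F_j$ by replacing each summand with $\hat\Psi_{r_\xi R_0}(|S\cap C_{\xi+}|,|S\cap C_{\xi-}|)$. By Lemma 4(i), $\hat F_j\in\mathcal F_\kappa$.

Run $\mathcal A$ with oracle $F_j$, counting its output as one more query. This run is independent of the $(j+1)$st signs. By Hoeffding's inequality, a given query violates the hypothesis of Lemma 4(ii) in a given cell with probability at most $2e^{-k^{1/3}/2}$. So, except with probability $o(1/k)$, the run on $\hat F_j$ is identical and the two functions agree on its output.

Using the report $\hat F_j$, then (U2), and then Lemmas 3 and 4(iii), we obtain

$$\mathbb EU(F_j)\ge(1-\tfrac1L)\,\mathbb EU(\hat F_j)-1\ge(1-\tfrac1L)\,\mathbb EU(F_{j+1})-O(2^jk^{2/3}).\tag{5}$$

At one end of this chain, $F_0(S)\le(\rho+\zeta)|S\cap A'|+TR_0$. By (U1),

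$$\tfrac1k\,\mathbb EU(F_0)\le\frac{\rho+\zeta}{1-\zeta}\,\beta(q\delta)+\zeta e^{-b}.$$

At the other end, $A=\bigcup_{\xi\in\Xi}C_\xi$ has the law of $A_\delta$. Choose a nearly best report for $(1-\zeta)|\cdot\cap A|$ as a function of $A$ alone. Let $S$ be its outcome and $s=|S\cap A|$.

Given $A$ and $S$, the elements of $S\cap A$ fall independently and uniformly into the cells indexed by $\Xi$. All these cells have the same $r_\xi$. By homogeneity and the Lipschitz bound, their summands in $F_J$ have expected total at least

$$P_{kT}(s)-2^J\sqrt k\ge(1-\zeta)s-2^J\sqrt k.$$

Thus $\mathbb EU(F_J)\ge k\beta(\delta)-2^J\sqrt k$.

Finally, $(1-1/L)^J\to1$ and $2^Jk^{-1/3}=o(e^{-b})$. Chaining (5) gives $(1-3\zeta)e^{-b}\le\frac{\rho+\zeta}{1-\zeta}\beta(q\delta)$. ∎

*Proof of Theorem 2.* Let $b=\ln(4/\alpha)$. We may assume $b\le2\sqrt{\kappa L}$. By (U3), $\beta(2k/n)\ge e^{-b}$. By (U1), $\beta\le1$ everywhere. So, starting from density $2k/n$, at most $\lfloor b/\kappa'\rfloor+1$ applications of Lemma 5 push the density above one. Therefore

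$$(1-o(1))L=\ln\frac n{2k}\le\sum_{i=0}^{\lfloor b/\kappa'\rfloor}\Big(\frac{b-i\kappa'}{1-\zeta}+C\Big)\le\frac{b^2}{2\kappa'(1-\zeta)}+O(\sqrt L).$$

Since $\kappa'\to\kappa$ as $\zeta\to0$, we get $b\ge(1-o(1))\sqrt{2\kappa L}$. ∎

## C Proof of Theorem 3

Part (a) follows from (1) and Theorem 1. In part (b) the algorithm sees the whole network, so we hide the two blocks in a Max-Cut instance. We use two published facts.

**Lemma 6** (adopted from [16, 17]). There are constants $0<c_0<c_1\le1$ for which it is NP-hard to distinguish graphs with a cut containing at least a $c_1$ fraction of the edges from graphs in which every cut contains at most a $c_0$ fraction.

**Lemma 7** (adopted from [18, Ch. 4]). A continuous $\phi\ge0$ with $\phi(0)=0$ is Bernstein if and only if $\sum_{i,j}z_iz_j[\phi(w_i+w_j)-\phi(w_i)-\phi(w_j)]\le0$ for all finite families of $w_i\ge0$ and real $z_i$.

Write $\Delta_i\psi(x)=\psi(x+i)-\psi(x)$. By Lemma 7 and continuity, after a rational rescaling of the argument of $\phi$ there is a rational $z\in[-1,1]^r$ with

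$$\sum_{i,j=1}^rz_iz_j\Delta_i\Delta_j\phi(0)>0.$$

From now on, $C$ denotes a large constant that is independent of $n$ and $K$ and may change between occurrences.

We first use depth to flatten the activation while keeping this witness.

**Lemma 8.** There are $\beta,\varrho\in(0,1)$ such that, for every $K$, a chain of $K$ units computes a positive multiple of an activation $\varphi$ with

$$\sum_{i,j}z_iz_j\Delta_i\Delta_j\varphi(0)=1,\qquad\varphi(x)\le C(x^{1-\beta}+\varrho^Kx)\quad(x\ge1).\tag{6}$$

All weights inside the chain equal one fixed rational number.

*Proof.* Let $m(s)=\phi(s)/(\phi'(0)s)$. It is nonincreasing with $m(0+)=1$. Since $\phi$ is not linear, $m(s_*)<1$ for some $s_*$. For a small rational $\lambda>0$, define $y_1=\phi$ and $y_{j+1}=\phi(\lambda y_j)$. The ratios $\psi_j(x)=y_j(x)/y_j(1)$ satisfy

$$\psi_{j+1}(x)=\psi_j(x)\,\frac{m(\lambda y_j(x))}{m(\lambda y_j(1))}.$$

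If $\lambda\phi'(0)\le1/(2r)$, then $y_{j+1}(2r)\le y_j(1)$. So for $1\le x\le2r$, the last factor is at least $m(\lambda y_j(2r))/m(\lambda y_{j+1}(2r))$. The product telescopes, giving

$$m(\lambda\phi(2r))\le\psi_K(x)/\psi_1(x)\le1.$$

For small $\lambda$, the witness sum for $\psi_K$ therefore lies between two positive constants. Let $\varphi$ be $\psi_K$ divided by this sum.

Take $\lambda$ so small that also $\varrho=m(s_*)/m(\lambda\phi(2r))<1$. For $x\ge1$, the sequence $\psi_j(x)$ starts at or below $x$ and never increases. It shrinks by a factor $\varrho$ whenever $\lambda y_j(x)\ge s_*$. If this happens for all $j<K$, then $\psi_K(x)\le\varrho^{K-1}x$.

Otherwise, at the first exception $j$ we have $\psi_j(x)\le\min\{\varrho^{j-1}x,\,CB^j\}$, where $B=1/(\lambda\phi'(\infty))$. Choose $\beta$ with $\varrho^{1-\beta}B^\beta=1$. Then this minimum is at most $Cx^{1-\beta}$. ∎

Fix a rational $\gamma_0>0$ with $\gamma_0\le\min\{\beta/2,1/4\}$ and $e^{\gamma_0^2}\le\varrho^{-1/2}$. In this section we put

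$$a=\gamma_0\sqrt{K/L},\quad\theta=1-a,\quad T=e^{\gamma_0\sqrt{KL}},\quad k=\lfloor\sqrt n\rfloor,\quad s_0=k/\sqrt T,\quad\eta=\frac{c_1-c_0}4.$$

Let $d=\Delta_1\varphi$, a nonincreasing function. For every $\eta_0>0$ there is an integer $W\ge2r$, independent of $K$ and $n$, such that

$$d(Wj)-d(\infty)\le\eta_0(j^{-\beta}+T^{-a})\qquad(j\ge1).\tag{7}$$

For large $K$ this follows from (6), since $\varrho^K\le\varrho^{K/2}T^{-a}$. For the finitely many remaining $K$, the number $T^{-a}=e^{-\gamma_0^2K}$ is a constant and $d(W)\to d(\infty)$.

For $t\ge0$ and $|u|\le1$, let $X(t,u)=WN_0+\sum_{i=1}^riN_i$. Here the $N_i$ are independent Poisson variables. The mean of $N_0$ is $t$, and the mean of $N_i$ is $\delta t(1+uz_i)$ for a small constant $\delta$. With $I=\int_0^\infty t^ae^{-t}dt\in[\frac12,1]$, define

$$H(s,u)=\frac1{\delta^2I}\int_{\delta/k}^{T/k}\mathbb E\big[\varphi(X(ts,u))+\varphi(X(ts,-u))\big]\,t^{a-2}dt,\qquad h(s)=H(s,0).$$

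The next lemma says that $H$ is concave in the total mass $s$ but rewards the imbalance $u$.

**Lemma 9.** For suitable constants $W,\delta$ and large $n$, the function $H$ is nondecreasing and concave in $s$, and:

(i) for $s_0/2\le s\le2k$, we have $|H(s,u)-h(s)-u^2s^\theta|\le\eta s^\theta$ and $h''(s)\le-s^{\theta-2}/C$;

(ii) for all $s$, we have $H(s,u)-h(s)\le Cs^\theta(1+(s/k)^a)$;

(iii) for $s\le k$, we have $h(s)\le Cs^\theta/a$.

*Proof.* Differentiating in a Poisson mean takes a forward difference. First differences of $\varphi$ are nonnegative and second differences are nonpositive. This gives monotonicity and concavity in $s$. It also gives

$$\partial_u^2\,\mathbb E\varphi(X(t,u))=\delta^2t^2\,\mathbb EQ(X(t,u)),\qquad Q=\sum_{i,j}z_iz_j\Delta_i\Delta_j\varphi.$$

Here $Q(0)=1$ and $|Q(x)|\le r^3(d(x)-d(x+W))$.

Fix $u$, and let $\omega(t)=\mathbb E\,d(\max\{X(t,u),W\})-d(\infty)$. The jumps of size $W$ alone show that

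$$-\omega'(t)\ge\mathbb E\big[(d(X)-d(X+W))\mathbf 1_{X\ge W}\big].$$

Splitting according to whether $N_0=0$, we obtain

$$|\mathbb EQ(X(t,u))-e^{-t}|\le C\delta te^{-t}-r^3\omega'(t),$$

where this $C$ depends on neither $W$ nor $\delta$.

Since $\mathbb E[1/\max\{N_0,1\}]\le2/t$, inequality (7) and Jensen's inequality give $\omega(t)\le\eta_0(\min\{1,2/t\}^\beta+T^{-a})$. Integrating by parts and using $a\le\beta/2$, we get for every $Y>0$

$$\int_0^Yt^a\,|\mathbb EQ(X(t,u))-e^{-t}|\,dt\le C\delta+r^3\eta_0\big(3+(Y/T)^a\big).\tag{8}$$

Now $H$ is even in $u$, and

$$\partial_u^2H(s,u)=\frac{s^\theta}I\int_{\delta s/k}^{Ts/k}t^a\,\mathbb E\big[Q(X(t,u))+Q(X(t,-u))\big]\,dt.$$

Together with (8), this proves (ii). In the range of (i), the lower limit is at most $2\delta$ and the upper limit lies in $[\sqrt T/2,2T]$. For small $\delta$ and $\eta_0$ we therefore have $|\partial_u^2H-2s^\theta|\le2\eta s^\theta$. This proves the first claim of (i).

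The event $X=0$ alone gives $\partial_t^2\,\mathbb E\varphi(X(t,0))\le-\delta^2e^{-2t}$. Integrating gives the second claim of (i).

Finally, (6) and Jensen's inequality give $\mathbb E\varphi(X(t,0))\le C\min\{t,\,t^{1-\beta}+T^{-a}t\}$. The integral of this bound against $t^{a-2}$ over $(0,T)$ is at most $C/a$, which proves (iii). ∎

**The network.** Take a graph with $m$ edges and no isolated vertices, and let $n=m^8$. Let $\nu_i=\deg(i)/2m$. Given $A\subseteq V$, label each element of $A$ independently with a vertex drawn from $\nu$ and a fair sign.

For a set $S$, let $s=|S\cap A|$, and let $y_{i\pm}$ count its elements with label $(i,\pm)$. Define

$$\ell_i=\frac{y_{i+}+y_{i-}}{\nu_is},\qquad b_i=\frac{y_{i+}-y_{i-}}{\nu_is},\qquad\ell_{ij}=\frac{\ell_i+\ell_j}2,\qquad u_{ij}=\frac{b_i-b_j}{2\ell_{ij}},$$

with $0/0=0$. For a large constant $M$, put

$$f^*(S)=M\,\mathbb E_{i\sim\nu}\,h(s\ell_i)+\mathbb E_{ij}\,H(s\ell_{ij},u_{ij}),$$

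where $ij$ is a uniformly random edge.

This function equals $Z\cdot\mathbb E\,\varphi(\sum_{v\in S}w_v)$ for a normalizing factor $Z\le Ck$ and the following random weights. Draw $t\in[\delta/k,T/k]$ with density proportional to $t^{a-2}$.

- With probability $M/(M+1)$, draw $i\sim\nu$. Each element at $i$ receives an independent copy of $X(t/\nu_i,0)$.
- Otherwise draw a uniformly random oriented edge $ij$. An element with label $(i,\sigma)$ receives an independent copy of $X(t/(2\nu_i),\sigma)$. An element with label $(j,\sigma)$ receives one of $X(t/(2\nu_j),-\sigma)$.

All other weights are zero. The identity follows by adding Poisson means.

Capping the weights at $n$ and sampling with polynomially many bits introduce exponentially small errors. Let $f$ be $Z$ times the average of $n^{O(1)}$ independently sampled chains. Hoeffding's inequality and a union bound over all $S$ give $\mathbb E\max_S|f(S)-f^*(S)|\le1$.

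The plain sum of these chains is an explicit member of $\mathrm{DSF}_\phi^K$ and a fixed positive multiple of $f$. After changing the unit of prices, we may treat $f$ itself as the report.

Let $\mathrm{cut}(S)$ be the largest fraction of edges cut by a vertex set of the form $\{i:b_i>t\}$. It is computable in polynomial time. Put

$$P(s)=(M+1)h(s)+(c_0+2\eta)s^\theta,\qquad e_0=CP(k)\,T^{-1/4}/a.$$

The function $P$ is concave, and $s^\theta/C\le P(s)\le Cs^\theta/a$ for $s\le k$.

**Lemma 10.** For large enough $M$, every $S$ with $|S|\le k$ satisfies

$$f^*(S)\le P(s)+e_0+k^\theta\,\mathbf 1[\mathrm{cut}(S)>c_0].$$

*Proof.* If $s<s_0$, Lemma 9(ii) and Jensen's inequality give $f^*(S)\le(M+1)h(s)+Cs_0^\theta$, which suffices.

Let $s\ge s_0$ and $D=\mathbb E_i|\ell_i-1|\le2$. By Lemma 9(i) and concavity, $h(s\ell)$ lies below the tangent at $s$ by at least $s^\theta\min\{(\ell-1)^2,|\ell-1|\}/C$. Since $\mathbb E_i\ell_i=1$, it follows that

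$$\mathbb E_ih(s\ell_i)\le h(s)-s^\theta D^2/C.$$

For an edge, use Lemma 9(i) if $\ell_{ij}\in[1/2,2]$ and Lemma 9(ii) otherwise. In both cases

$$H(s\ell_{ij},u_{ij})\le h(s\ell_{ij})+s^\theta\big(\tfrac12|b_i-b_j|+\eta+C|\ell_{ij}-1|\big).$$

Clipping $b_i$ to $[-1,1]$ moves it by at most $|\ell_i-1|$. A uniform threshold in $[-1,1]$ then shows that $\mathbb E_{ij}\frac12|b_i-b_j|\le\mathrm{cut}(S)+D$. Altogether,

$$f^*(S)\le(M+1)h(s)+s^\theta\big(\mathrm{cut}(S)+\eta+CD-MD^2/C\big).$$

For large $M$, the last two terms in the bracket sum to at most $\eta$. ∎

*Proof of Theorem 3(b).* Suppose $\mathcal A$ has ratio $\alpha=e^{-\gamma\sqrt{KL}}$, where $\gamma<\gamma_0/8$ will be chosen small. For $0\le j\le J=\lfloor\log_2(n/2k)\rfloor$, let

$$U_j=\mathbb E\,U\big(P(|\cdot\cap A_{2^{-j}}|)\big).$$

By (U1), $U_0\le P(k)$. Since $P(s)\ge sP(k)/k$ for $s\le k$, (U3) gives $U_j\ge\alpha P(k)/2$ for all $j$. Hence some $j<J$ satisfies

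$$U_j\le(2/\alpha)^{1/J}\,U_{j+1}\le(1+C\gamma a)\,U_{j+1}.\tag{9}$$

Also, $e_0+1=o(aU_{j+1})$.

The reduction tries every $j$. It builds $f$ on $A=A_{2^{-j}}$, runs $\mathcal A$, and accepts if the output has $\mathrm{cut}(S)>c_0$. It never accepts a no-instance.

Consider a yes-instance, with a good cut given by signs $\xi_i$, and let $j$ satisfy (9). The set $B$ of elements with a label $(i,\xi_i)$ has the law of $A_{2^{-j-1}}$. Given $B$, its vertex labels are independent with law $\nu$. Choose a nearly best report for $P(|\cdot\cap B|)$ as a function of $B$ alone. Let $S$ be its outcome and $s'=|S\cap B|$.

At the ideal counts, $y_{i\xi_i}=\nu_is'$ and all others zero, Lemma 9(i) shows for $s'\ge s_0$ that the formula for $f^*$ is at least

$$P(s')+\eta (s')^\theta\ge(1+a/C)P(s').$$

Since $s_0\ge n^{1/4}$, Chernoff's inequality shows that with probability at least $1-1/n$ every actual count is at least $1-1/L$ times its ideal value. The formula for $f^*$ is nondecreasing in the counts and concave along rays. Moreover $1/L=o(a)$, and outcomes with $s'<s_0$ account for at most $P(s_0)\le e_0$. Since prices are nonnegative,

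$$\mathbb EU(f)\ge(1+a/C)\,U_{j+1}-O(e_0+1).$$

On the other hand, (U2) and Lemma 10 give

$$(1-1/L)\,\mathbb EU(f)\le U_j+e_0+1+k^\theta\Pr[\text{accept}].$$

The constants in these two displays and in (9) do not depend on $\gamma$. For small $\gamma$ and large $n$, they imply

$$\Pr[\text{accept}]\ge\frac{a\,U_{j+1}}{Ck^\theta}\ge\frac{a\alpha}C\ge\frac1n.$$

Repeating the reduction places the problem of Lemma 6 in RP. ∎

## D Cases for Cardinality Constraints and Bernstein Activations

Theorem 1 loses a factor $\epsilon$ to contention resolution. Under a cardinality constraint, Dughmi's lottery [5] avoids this step.

**Lemma 11.** Under the constraint $|S|\le k$, the class $\mathcal F_\kappa$ has a $0$-faithful concave relaxation with

$$\max_x\Phi_f(x)\ge\exp\Big(-\sqrt{2\kappa L}-O\big(\kappa^{3/4}L^{1/4}+\kappa+\ln L\big)\Big)\,\mathrm{OPT}(f).$$

*Proof.* Make $k$ independent draws. Each returns $v$ with probability $p_v/(2kL)$, and returns nothing with the remaining probability. Let $G(p)$ be the expected value of the resulting set, on $\mathcal Q=\{p\in[0,1]^V:\sum_vp_v\le2k\}$.

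If $R_{k-1}$ is the set obtained from $k-1$ draws, then $\partial_vG=\mathbb Ef(v\mid R_{k-1})/(2L)$. Second partial derivatives are nonpositive by monotonicity and submodularity. Since $\Pr[v\in R_{k-1}]\le1/(2L)$, Lemma 2 applies with $\kappa+1/L$ in place of $\kappa$.

If $p_v\ge t$ on an optimal set, each draw closes in expectation at least a $t/(2kL)$ fraction of the gap to the optimum. Thus $G(p)\ge(1-e^{-t/(2L)})\mathrm{OPT}(f)$. The bound follows as in Theorem 1. ∎

Whether the factor $\epsilon$ can be avoided for every matroid remains open.

The non-Bernstein hypothesis in Theorem 3(b) is necessary for a classical reason. Weighted coverage functions form a closed cone that is preserved by $g\mapsto1-e^{-tg}$ (see [18, Ch. 4]). A network with a Bernstein activation therefore computes a coverage function, and the scheme of [5] applies to it.

## E Algorithm for Gradient Ascent and Rounding

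**Algorithm 1.** *Input:* a matroid, a value oracle for $f\in\mathcal F_\kappa$, and parameters $\kappa,\epsilon$.

1. Take $N$ as in the proof of Theorem 1. Set $x^1=0$ and $\lambda=1/(\epsilon\sqrt N\max_vf(v))$, with $\lambda=0$ if $f=0$.
2. For $j=1,\dots,N$:
   - Draw $\tau\sim\mathrm{Exp}(1)$. Put each $v$ in $R$ independently with probability $\frac\epsilon2p(\bar x^j_v,\tau)$.
   - Set $g_v=\frac\epsilon2(1-\frac1n)\,\partial_xp(\bar x^j_v,\tau)\,[f(R\cup v)-f(R\setminus v)]$.
   - Let $x^{j+1}$ be the Euclidean projection of $x^j+\lambda g$ onto $\mathcal P$.
3. Draw fresh $\tau$ and $R$ in the same way at $\hat x=\frac1N\sum_{j=1}^Nx^j$.
4. Return the independent subset of $R$ given by Lemma 1.
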